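# THE RESOLUTION LIMIT OF K-REGRESSION WITH SMALL STRATA AND DISCRETE COVARIATES

Claude

*Autonomous unpublished manuscript*

**Abstract:** The K-regression theory of Huang et al. (2023) assumes a nonsingular design inside every stratum. We determine what can be learned without this assumption when the covariates are discrete. Each of $M$ strata has $T$ observations, the $p$ covariates are independent and uniform on $s$ consecutive integers, and the coefficients are bounded, with at most $q$ nonzero slopes. Let $d=q$, or $d=q+1$ if the groups have their own intercepts. Suppose that $T<d$, and put $\gamma=Tq/(d-T)$. With constants depending only on $q$, we prove the following. (i) There is a model with comparable group sizes, and $K$ polynomial in $s$, that generates the same data as its mirror image, although the two effect distributions are at Wasserstein distance of order $s^{-\gamma}$. (ii) No example is worse: effect distributions that generate the same data share their moments up to order $cs^{\gamma}$ and lie within $Cs^{-\gamma}$. (iii) For fixed and sufficiently large $K$, Gaussian errors of known variance and $\log p=o(M)$, the minimax risk as $M\to\infty$ is therefore of exact order $s^{-\gamma}$. For binary covariates without intercepts and $T$ proportional to $q$, we bound the base of the exponential rate between $2^{q/(q-T)}$ and the preceding prime.

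**Key words and phrases:** Discrete covariates, finite fields, K-regression, minimax lower bound, partial identification, stratified models.

## 1. Introduction

Stratified data often come as a great many strata with a few observations each. Their covariates, such as ratings, counts or years of schooling, are recorded on a finite scale. No stratum can be fitted alone, so one hopes to recover the effects by combining strata that follow the same regression.

Huang et al. (2023) developed this idea into penalized K-regression and stated an oracle property for a growing number $K$ of latent groups. Their Condition (C5)(ii) bounds the smallest eigenvalue of each stratum's Gram matrix from below, which requires at least $p$ observations per stratum. Their motivation includes strata of size one, and their simulations average three or six observations per stratum with $p\ge500$. It is thus natural to ask how much survives when only the pooled design of each group is well conditioned.

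We show that consistency does not survive, and we find the exact order of the error that remains. It is $s^{-Tq/(d-T)}$, however many strata are observed and however small the noise is. With three active slopes and an intercept, strata of sizes one, two and three give errors of order $s^{-1}$, $s^{-3}$ and $s^{-9}$. Strata of size four give exact identification.

Random coefficient panel methods assume at least as many periods as random coefficients (Arellano and Bonhomme (2012); Graham and Powell (2012)). For single observations, Hennig (2000) related the identifiability of clusterwise regression to coverings of the design by hyperplanes. The closest statistical work is that of Hermann and Holzmann (2021), who studied which moments of random coefficients are identified by finitely supported regressors. They treat $T=1$ with an intercept, and their sufficient condition yields the moment part of our upper bound in that case, where $\gamma=1$. For general $T$, the standard grid interpolation argument identifies the moments of order below $s^T$. The true exponent $\gamma$ is larger in every other case, by a factor of up to $q$.

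The closest mathematical work concerns ridge functions. Maiorov (1999), for $T=1$, and Geuchen et al. (2024) showed that sums of $n$ functions of $T$ linear forms approximate Lipschitz functions of $d$ variables at the best rate $n^{-1/(d-T)}$. By duality, their lower bound with $n=s^{Tq}$ gives our exponent for unrestricted effect distributions. It does not control the number or the sizes of the groups. Their upper bound uses specially chosen matrices, whereas our designs are prescribed and satisfy many linear relations. Our two contributions are a balanced example with polynomially many groups, and a proof that the integer designs are, up to a constant, as informative as the best $s^{Tq}$ designs one could choose. The latter rests on a reduction to an extension of a finite field.

Section 2 sets up the model and an estimator, Section 3 states the results, and Section 4 lists open questions. All proofs are in Section 5.

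## 2. Models and Estimators

### 2.1. K-regression with small strata

We observe independent strata

$$Y_m=X_m\beta_m+\epsilon_m\in\mathbb R^T,\qquad m=1,\ldots,M. \tag{2.1}$$

Let $\iota=1$ if the groups have their own intercepts, and $\iota=0$ otherwise. The matrix $X_m$ has $p$ covariate columns, preceded by a column of ones when $\iota=1$. We impose the following conditions.

**(A1)** The covariate entries are independent and uniform on a set $A$ of $s\ge2$ consecutive integers containing zero.

**(A2)** The vector $\beta_m$ is independent of $X_m$. It has distribution $\mu$ on the set $\Theta$ of vectors in $[-1,1]^{p+\iota}$ with at most $q$ nonzero slopes, where $1\le q\le p$.

**(A3)** The error $\epsilon_m\sim N(0,\sigma^2I_T)$ is independent of $(X_m,\beta_m)$, and $\sigma>0$ is known.

Model (2.1) is a K-regression when $\mu=\sum_{k=1}^K\pi_k\delta_{\alpha_k}$, with group effects $\alpha_k$ and group proportions $\pi_k$. Write $\mathcal P_K$ for the distributions on $\Theta$ with at most $K$ atoms. Our loss is the Wasserstein distance

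$$W(\mu,\nu)=\sup\Big\{\int\varphi\,d(\mu-\nu):\ |\varphi(a)-\varphi(b)|\le\|a-b\|_2\Big\}.$$

For fixed $K$, consistent estimation of the effects and proportions implies consistency in $W$.

A *design* is a possible value of $X_m$. Call $\mu$ and $\nu$ *equivalent* if $X\beta$ has the same law under both, for every design $X$. Under (A1)–(A3), this holds exactly when the laws $P_\mu$ and $P_\nu$ of one stratum coincide.

### 2.2. An estimator

Let $\mathcal N$ consist of the members of $\mathcal P_K$ whose weights and atom coordinates are multiples of $1/M$. Let $\widehat\mu$ be the minimum distance estimator of Yatracos (1985) over $\{P_\nu:\nu\in\mathcal N\}$. We use only its oracle inequality (Devroye and Lugosi (2001, Chaps. 6–7)): for an absolute constant $C_0$,

$$E\,\mathrm{TV}(P_{\widehat\mu},P_\mu)\le3\min_{\nu\in\mathcal N}\mathrm{TV}(P_\nu,P_\mu)+C_0\sqrt{\frac{\log(2|\mathcal N|)}{M}}. \tag{2.2}$$

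This estimator serves to show that the lower bound is attained. It is not computationally efficient.

## 3. Theoretical Results

### 3.1. Notation

Put $d=q+\iota$ and, for $1\le T<d$,

$$\gamma=\frac{Tq}{d-T}.$$

The positive constants $c$ and $C$ depend only on $q$ and may change between occurrences. Let $\Delta$ be the supremum of $W(\mu,\nu)$ over equivalent distributions on $\Theta$, and let $\Delta_K$ be the same supremum within $\mathcal P_K$. The minimax risk is

$$R_M(K)=\inf_{\widetilde\mu}\sup_{\mu\in\mathcal P_K}E\,W(\widetilde\mu,\mu).$$

The mirror image $\mu^-$ is the law of $-\beta$ when $\beta\sim\mu$.

### 3.2. The lower bound

**Theorem 1.** *Assume (A1)–(A3) and $1\le T<d$. There is a distribution $\mu$ on $\Theta$ with $K_0\le Cs^{3\gamma d}$ atoms such that:*

*(i) the group proportions differ by a factor of at most two, and every nonzero coefficient has absolute value at least $1/4$;*

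*(ii) $\mu$ and $\mu^-$ are equivalent;*

*(iii) $\mu$ and $\mu^-$ share at most $K_0/50$ atoms, and $W(\mu,\mu^-)\ge cs^{-\gamma}$.*

*Consequently, $R_M(K)\ge cs^{-\gamma}$ for all $K\ge K_0$, all $M$ and all $\sigma$.*

**Remark 1.** In this example $K_0$ does not grow with $M$, and the groups have comparable sizes. The pooled design of each group is well conditioned on the active covariates as $M\to\infty$. Multiplying all effects by a large number preserves equivalence, and makes the separation and the minimum signal arbitrarily large relative to the noise. Hence no signal strength condition can substitute for Condition (C5)(ii) of Huang et al. (2023). The example works for any error law independent of $(X_m,\beta_m)$, including zero errors.

### 3.3. Sharpness of the lower bound

**Theorem 2.** *Assume (A1) and (A2). If $1\le T<d$, then equivalent distributions on $\Theta$ have the same mixed moments of every order up to $cs^\gamma$, and $\Delta\le Cs^{-\gamma}$. If $T\ge d$, then $\Delta=0$.*

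The bounds do not depend on $p$ or $K$. By Theorem 1 and Lemma 2 below, the order $s^\gamma$ of the identified moments is also sharp.

**Theorem 3.** *Assume (A1)–(A3). Fix $K,q,T,s$ and $\sigma$, and let $M\to\infty$ with $\log p=o(M)$. Then*

$$\sup_{\mu\in\mathcal P_K}E\,W(\widehat\mu,\mu)\le\Delta_K+o(1).$$

**Corollary 1.** *Under the conditions of Theorem 3, if $T<d$ and $K\ge Cs^{3\gamma d}$, then*

$$cs^{-\gamma}\le\liminf_{M\to\infty}R_M(K)\le\limsup_{M\to\infty}R_M(K)\le Cs^{-\gamma}.$$

*If instead $T\ge d$, or if $T<d$ and $K\le cs^\gamma$, then $R_M(K)\to0$.*

Thus, for consistent estimation of the effect distribution at every fixed $K$, the requirement $T\ge p$ can be weakened to $T\ge d$ and no further.

### 3.4. Binary covariates

For $s=2$, the interesting question is the dependence on $T$ and $q$, which the constants above conceal. The same exponent nearly describes it.

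**Theorem 4.** *Assume (A1) and (A2) with $A=\{0,1\}$ and $\iota=0$. Let $q\to\infty$ and $T/q\to\theta\in(0,1)$. For every prime $\ell<2^{1/(1-\theta)}$,*

$$\ell\le\liminf\Delta^{-1/T}\le\limsup\Delta^{-1/T}\le2^{1/(1-\theta)}.$$

For $\theta=0.37$ the base lies between $3$ and $3.005$, and for $\theta=1/2$ it lies between $3$ and $4$. Grid interpolation gives only the lower value $2$.

## 4. Conclusion

With discrete covariates and strata smaller than the number of active coefficients, K-regression with many groups has a resolution limit of exact order $s^{-Tq/(d-T)}$. Three questions remain open. We have not determined how many strata are needed to approach the limit. The smallest $K$ at which identification fails is located only between two powers of $s$. Finally, we expect, but have not proved, that the right-hand bound in Theorem 4 is the truth for every $\theta$.

## 5. Supplementary Material

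A *reduced design* is a design with $p=q$, and so is a $T\times d$ matrix. There are $s^{Tq}$ of them.

### 5.1. Proof of Theorem 1

Products of difference operators are the classical source of invisible sets in discrete tomography (Lorentz (1949); see Alpers and Larman (2015)). We combine them with Siegel's pigeonhole argument and an extreme point argument familiar from the theory of widths.

**Step 1: kernel vectors.** We construct a set $U\subset\mathbb Z^d\setminus\{0\}$ that meets the kernel of every reduced design $X$.

Let $X'=X$ if $\iota=0$. If $\iota=1$, let $X'$ consist of the covariate parts of rows $2,\ldots,T$, minus the covariate part $x_1$ of the first row. In both cases $X'$ has $T'=T-\iota$ rows, $q$ columns and entries bounded by $s$, and $q-T'=d-T$.

Put $H=\lfloor(2qs)^{T'/(d-T)}\rfloor$. The map $X'$ takes at most $(2qs)^{T'}(H+1)^{T'}<(H+1)^q$ values on $\{0,\ldots,H\}^q$. Hence $X'v=0$ for an integer vector $v$ with $0<\|v\|_\infty\le H$.

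If $\iota=0$, let $U$ be the nonzero integer points of $[-H,H]^q$. If $\iota=1$, then $(-x_1^\top v,v)$ lies in the kernel of $X$, and we let $U$ be the nonzero integer points of $[-qsH,qsH]\times[-H,H]^q$. In the second case, $1+(q+1)(T-1)/(d-T)=\gamma$. So in both cases $N=|U|$ satisfies

$$2\le N\le Cs^\gamma,\qquad \|u\|_\infty\le N\quad(u\in U).$$

**Step 2: a flat function.** Let $f$ be a real trigonometric polynomial of period one and degree at most $N$ in each of $d$ variables. Define

$$\psi(x)=f(x)\prod_{j=1}^d(1-\cos2\pi x_j)^N\,1_{[0,1]^d}(x),\qquad g=\Big(\prod_{u\in U}\partial_u\Big)\psi,$$

where $\partial_u=u^\top\nabla$. Then $\psi\in C^{2N-1}(\mathbb R^d)$, so $g\in C^1(\mathbb R^d)$. On the unit cube, $g$ is a trigonometric polynomial of degree at most $2N$ in each variable. The map $f\mapsto g$ is injective, because the Fourier transform of $g$ is that of $\psi$ times a nonzero polynomial. These functions $g$ therefore form a space of dimension $(2N+1)^d$.

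Let $J=13dN$, and let $\Gamma=\{0,1/J,\ldots,(J-1)/J\}^d$. Bernstein's inequality gives $\|\partial_jg\|_\infty\le4\pi N\|g\|_\infty$. Comparing with the nearest grid point, modulo the period, yields

$$\|g\|_\infty\le\max_\Gamma|g|+\frac{2\pi}{13}\|g\|_\infty,\qquad\text{so}\qquad\|g\|_\infty\le2\max_\Gamma|g|.$$

Thus $\{g:\max_\Gamma|g|\le1\}$ is a bounded polytope. Fix a vertex $g$, together with its $\psi$. At a vertex, $|g|=1$ at no fewer than $(2N+1)^d$ grid points. Since $g^2$ has degree at most $4N<J$ in each variable, its integral equals its grid average. Hence

$$\|g\|_\infty\le2,\qquad\|\partial_jg\|_\infty\le8\pi N,\qquad\int g^2\ge c_1:=(7d)^{-d}. \tag{5.1}$$

**Step 3: discretization.** Let $L=\lceil C_1s^{3\gamma}\rceil$, with $C_1$ large in terms of $q$, and let $B=L^{-1}\mathbb Z^d\cap[-1,2]^d$. Call a function on $B$ *invisible* if its sum over $\{x\in B:Xx=y\}$ is zero for every reduced design $X$ and every $y$.

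Write $D_u\psi(x)=L\{\psi(x+u/L)-\psi(x)\}$, and put $h=(\prod_{u\in U}D_u)\psi$. With independent $t_u$ uniform on $[0,1]$,

$$h(x)=E\,g\Big(x+\sum_{u\in U}t_uu/L\Big).$$

The shift has supremum norm at most $N^2/L\le1$. Therefore $h$ vanishes outside $[-1,2]^d$, $|h|\le2$, and $|h-g|\le8\pi dN^3/L$.

Given $X$, choose $u\in U$ with $Xu=0$. Every lattice fiber of $X$ is invariant under translation by $u/L$, and $h$ is $D_u$ applied to a compactly supported function. The sum of $h$ over the fiber therefore telescopes to zero, so $h$ is invisible.

Since $L>4N$, we have $\sum_Bg^2=L^d\int g^2$. Also, $g$ is nonzero at no more than $L^d$ points of $B$. For large $C_1$, it follows that

$$\sum_Bhg\ge L^d\big(c_1-16\pi dN^3/L\big)\ge c_1L^d/2.$$

**Step 4: balancing the groups.** Maximize $\sum_Bh'g$ over the polytope of invisible functions with $|h'|\le1$. Let $h^*$ be a maximizing vertex. Because $h/2$ is feasible, $\sum_Bh^*g\ge c_1L^d/4$.

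At a vertex, the size of $F=\{x\in B:|h^*(x)|<1\}$ is at most the number of fiber equations. That number is at most $s^{Tq}(4dsL+1)^T$. Since $L^{d-T}\ge C_1s^{3Tq}$, we have $|F|\le|B|/100$ for large $C_1$.

Define measures on $B$ by $\nu_\pm=\max(\pm h^*,0)+1_F$. Their nonzero weights lie in $[1,2]$. Their difference $h^*$ is invisible, so they have a common total mass $w\le2|B|$. The map $\kappa(x)=(x+2\cdot\mathbf 1)/4$ sends $B$ into $[1/4,1]^d$. Writing a subscript $*$ for image measures, set

$$\mu=\frac{\kappa_*\nu_++(-\kappa)_*\nu_-}{2w},$$

with the remaining $p-q$ slopes equal to zero.

This distribution has $K_0=|B|+|F|\le Cs^{3\gamma d}$ atoms and satisfies (i). It shares $2|F|\le K_0/50$ atoms with $\mu^-$. Moreover,

$$\mu-\mu^-=\frac{\kappa_*h^*-(-\kappa)_*h^*}{2w}.$$

The maps $\pm\kappa$ send fibers of $X$ to fibers of $X$, which proves (ii).

By (5.1), the function $g\circ\kappa^{-1}$ has Lipschitz constant at most $32\pi\sqrt d\,N$. It vanishes on $-\kappa(B)$. Thus

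$$W(\mu,\mu^-)\ge\frac{c_1L^d/4}{2w\cdot32\pi\sqrt d\,N}\ge cs^{-\gamma},$$

which proves (iii). Finally, any estimator has the same law under $\mu$ and $\mu^-$. By the triangle inequality, one of its two risks is at least $W(\mu,\mu^-)/2$. ∎

### 5.2. Proof of Theorem 2

The first lemma is the main step. Its case $T=1$, $\iota=0$, restricted to products of linear forms, is the hyperplane covering problem of Bárány et al. (2001). The random lattice below is the standard construction from a random linear code (Loeliger (1997)).

We use two classical facts.

- **Minkowski's second theorem.** The product of the successive minima of a lattice in $\mathbb R^q$, in the supremum norm, is at most its determinant.
- **The Schwartz–Zippel lemma** (Schwartz (1980)). A nonzero polynomial of degree $D$ over a finite field $\mathbb F$ vanishes on at most a fraction $D/|\mathbb F|$ of $\mathbb F^d$.

**Lemma 1.** *Let $1\le T<d$. A nonzero real polynomial that vanishes on the row spaces of all reduced designs has degree greater than $cs^\gamma$.*

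*Proof.* Put $r=d-T$, so that $1\le r\le q$, and let $\eta=(6q\,12^{q-1})^{-q}$. The degree is at least one, so by decreasing $c$ we may assume that $s\ge16/\eta$. By Bertrand's postulate, there is a prime $\ell$ with

$$8\le\tfrac12\eta s^{q/r}\le\ell\le\eta s^{q/r}.$$

We claim that at least half of the $T$-dimensional subspaces of $\mathbb F_\ell^d$ are row spaces of reduced designs modulo $\ell$.

Let $\Phi$ be a uniformly random $r\times d$ matrix over $\mathbb F_\ell$, and let $\Phi'$ be its last $q$ columns. Put

$$\Lambda=\{x\in\mathbb Z^q:\Phi'x=0\},\qquad a=\ell^{r/q}\le\min(\ell,\eta^{1/q}s).$$

The matrix $\Phi'$ has rank $r$ with probability at least $1-2/\ell$, and then $\det\Lambda=a^q$. There are at most $(a/4)^q$ nonzero integer vectors with $\|x\|_\infty\le a/12$. Each is nonzero modulo $\ell$, and so belongs to $\Lambda$ with probability $a^{-q}$. Hence, with probability at least $1/2$, $\Phi'$ has rank $r$ and $\Lambda$ contains no such vector.

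On this event, Minkowski's theorem gives $q$ independent vectors of $\Lambda$ with supremum norm at most $\rho=12^{q-1}a$. Every point of $\mathbb R^q$ is within $q\rho/2$ of an integer combination of them. This has two consequences. First, $\Lambda$ is generated by its vectors of norm at most $q\rho$. Second, each coset of $\Lambda$ in $\mathbb Z^q$ has a point $z$ within $q\rho/2$ of the center of $A^q$. Since $3q\rho/2\le s/4\le(s-1)/2$, both $z$ and $z+v$ lie in $A^q$ for each of these generators $v$.

If $\iota=0$, take the coset $\Lambda$ itself. The vectors $z$ and $z+v$ then span $\ker\Phi$. If $\iota=1$, take the coset of those $x$ for which $(1,x)\in\ker\Phi$, which is nonempty because $\Phi'$ is onto. The vectors $(1,z)$ and $(1,z+v)$ then span $\ker\Phi$.

In either case $\ker\Phi$ has dimension $T$, so $T$ of these vectors form a reduced design with row space $\ker\Phi$. Given that $\Phi$ has rank $r$, its kernel is uniform among the $T$-dimensional subspaces. The claim follows.

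Now let $\mathbb F$ be the field with $\ell^T$ elements, with basis $b_1,\ldots,b_T$ over $\mathbb F_\ell$. Write a uniform point of $\mathbb F^d$ as $\xi=\sum_ib_i\xi^{(i)}$, where $\xi^{(i)}\in\mathbb F_\ell^d$. With probability at least $1/2$ the vectors $\xi^{(i)}$ are linearly independent, and given this their span is uniform. If that span is the row space of $X$, then $\xi=X^\top\lambda$ for some $\lambda\in\mathbb F^T$. By the claim, at least a quarter of $\mathbb F^d$ consists of such points.

Suppose that a nonzero polynomial $f$ of degree at most $D$ vanishes on all the real row spaces. The polynomial identities $f(X^\top\lambda)\equiv0$ are linear equations with integer coefficients in the coefficients of $f$. We may therefore take $f$ to have coprime integer coefficients. Its reduction modulo $\ell$ is nonzero and satisfies the same identities, so it vanishes on at least a quarter of $\mathbb F^d$. The Schwartz–Zippel lemma gives

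$$D\ge\ell^T/4\ge(\eta/2)^Ts^\gamma/4.\qquad∎$$

Bounding $W$ through moments is standard (see, for example, Kong and Valiant (2017)). We need a version that is free of $p$.

**Lemma 2.** *If two distributions on $\Theta$ have equal mixed moments up to order $D$, then their distance $W$ is at most $C_0d^2/(D+1)$, for an absolute constant $C_0$.*

*Proof.* Since $W\le2\sqrt d$, we may assume that $n=\lfloor D/(3d)\rfloor\ge1$. Jackson's kernel is an even probability density on $[-\pi,\pi]$ that is a trigonometric polynomial of degree at most $n$. A variable $\tau$ with this density has $E|\tau|=O(1/n)$ (DeVore and Lorentz (1993, Chap. 7)).

Let $k$ be the largest odd integer not exceeding $n$. Put $\omega(a)=\{Q_k(a)/(ka)\}^2$, where $Q_k$ is the Chebyshev polynomial of the first kind. Then $\omega$ is a polynomial with $\omega(0)=1$. On $[-1,1]$ it satisfies $0\le\omega\le1$ and $|a|\omega(a)\le1/k$.

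Randomize $a\in[-1,1]$ by setting $a'=0$ with probability $\omega(a)$, and $a'=\cos(\arccos a+\tau)$ otherwise. The law of $a'$ is a polynomial in $a$ of degree at most $3n$, with signed measures as coefficients. Furthermore, $E|a'-a|=O(1/n)$, and $a'=0$ whenever $a=0$.

Apply this randomization independently to the coordinates of $\alpha$. For a 1-Lipschitz $\varphi$, the function $E\varphi(\alpha')$ is a polynomial of degree at most $3n$ in each coordinate of $\alpha$. On $\Theta$ it is within $O(d/n)$ of $\varphi(\alpha)$, because at most $d$ coordinates move. Monomials in more than $d$ variables vanish on $\Theta$, and the others have degree at most $3nd\le D$. This polynomial therefore has the same integral under both distributions. ∎

To prove Theorem 2, let $\mu$ and $\nu$ be equivalent. Let $S$ consist of any $q$ slopes, together with the intercept if there is one. Consider

$$f(\xi)=\int(\xi^\top\alpha_S)^k\,d(\mu-\nu)(\alpha).$$

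Using designs that are zero outside $S$, we see that $f$ vanishes on the row space of every reduced design. If $T<d$ and $k\le cs^\gamma$, Lemma 1 gives $f\equiv0$. All moments of order $k$ in $\alpha_S$ then agree. Moments involving more than $q$ slopes are zero. Lemma 2 now gives $\Delta\le Cs^{-\gamma}$.

If $T\ge d$, some reduced design has rank $d$. Then $f\equiv0$ for every $k$, and $\Delta=0$. ∎

### 5.3. Proofs of Theorem 3 and Corollary 1

We have $\log|\mathcal N|=O\{Kd\log(pM)\}=o(M)$. Rounding the weights and atoms of $\mu$ changes $P_\mu$ by $O(1/M)$ in total variation, uniformly in $\mu$ and $p$. By (2.2), $E\,\mathrm{TV}(P_{\widehat\mu},P_\mu)\to0$ uniformly over $\mathcal P_K$.

Two members of $\mathcal P_K$ involve at most $2Kq$ slopes. Deleting unused columns changes neither $W$ nor the total variation, so we may compare the two in dimension $\min(p,2Kq)$. Fix $\delta>0$. In each of these finitely many dimensions, the pairs with $W\ge\Delta_K+\delta$ form a compact set. On that set the total variation is continuous and positive, and so is bounded away from zero.

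Hence $P\{W(\widehat\mu,\mu)\ge\Delta_K+\delta\}\to0$ uniformly. Since $W\le2\sqrt d$, Theorem 3 follows.

The first part of Corollary 1, and the case $T\ge d$, follow from Theorems 1–3. Suppose finally that $K\le cs^\gamma$ with $c$ small. Equivalent members of $\mathcal P_K$ then share their moments up to order $2K-1$. Their difference, projected on any line, has at most $2K$ atoms, so it vanishes by the Vandermonde determinant. The Cramér–Wold theorem gives $\Delta_K=0$. ∎

### 5.4. Proof of Theorem 4

**The right-hand inequality.** We count equations, in the spirit of Alpers and Larman (2015). Let $L=\lfloor(2^qq)^{T/(q-T)}\rfloor+1$. A function on $\{0,\ldots,L-1\}^q$ has zero sum on all fibers of all designs if it satisfies at most $2^{Tq}(qL)^T<L^q$ homogeneous linear equations. A nonzero solution therefore exists.

Normalize its positive and negative parts and divide the atoms by $L$. This gives equivalent distributions whose supports are at distance at least $1/L$. Hence $\Delta\ge1/L$, and $L^{1/T}\to2^{1/(1-\theta)}$.

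**The left-hand inequality.** Put $t=\lfloor\varepsilon T\rfloor$ and $n=T-t$. Take $\varepsilon>0$ so small that $\ell^{q-n}\le2^q$ for large $q$. Let $\mathbb F$ be the field with $\ell^n$ elements, and set

$$V=\{X^\top\lambda:\ X\in\{0,1\}^{n\times q},\ \lambda\in\mathbb F^n\}.$$

We first show that $V$ is large. Let $X$ be uniform on $\{0,1\}^{n\times q}$. A $j$-dimensional subspace contains at most $2^j$ binary vectors, since it is determined by $j$ coordinates (Odlyzko (1988)). So $X$ has rank $n$ modulo $\ell$ with probability $1-o(1)$.

Let $Z$ count the $\lambda\in\mathbb F_\ell^n$ for which $X^\top\lambda$ is binary. Only $2^{o(q)}$ vectors $\lambda$ have fewer than $\sqrt q$ nonzero entries. For any other $\lambda$, Fourier inversion shows that a coordinate of $X^\top\lambda$ takes each value with probability at most $1/\ell+\cos(\pi/\ell)^{\sqrt q}$. The coordinates are independent, so

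$$EZ\le z:=2^{q+o(q)}\ell^{n-q}.$$

For large $q$, at least a quarter of all $X$ thus have rank $n$ and $Z\le2z$. Each row space arises from at most $(2z)^n$ of these matrices. There are consequently at least $\ell^{n(q-n)}2^{-o(q^2)}$ distinct row spaces of dimension $n$. Each has at least $\ell^{n^2}/4$ ordered bases, and distinct bases give distinct points of $V$, as in Lemma 1. Therefore

$$|V|/|\mathbb F|^q\ge2^{-o(q^2)}. \tag{5.2}$$

Now let a nonzero $f$ of degree at most $D$ vanish on the row spaces of all $T\times q$ binary matrices. Reduce it modulo $\ell$ as in Lemma 1. The $t$ spare rows can be coordinate vectors. Hence, for $\xi\in V$ and any set $R$ of at most $t$ coordinates, substituting $\xi_j$ for all variables outside $R$ turns $f$ into the zero polynomial.

Take $\xi$ uniform on $\mathbb F^q$. Substitute its coordinates one at a time, skipping a coordinate whenever substituting it would produce the zero polynomial. Given the past, each skip has probability at most $D/|\mathbb F|$. The final polynomial is nonzero, so a point of $V$ forces more than $t$ skips. It follows that

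$$|V|/|\mathbb F|^q\le2^q(D/|\mathbb F|)^t.$$

Together with (5.2), this gives $D\ge\ell^n2^{-o(q)}$. The moment argument of Section 5.2 and Lemma 2 then yield $\Delta\le\ell^{-n}2^{o(q)}$. Letting $\varepsilon\to0$ completes the proof. ∎
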